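# How Many Interactions Are Free? A Threshold for Exact Shapley Values on Random Partial Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

PolySHAP estimates the Shapley values of $d$ players by fitting a polynomial on a chosen set of interactions, called the frontier. It spends at least one game evaluation per coefficient. Pairwise interactions are an exception: with paired sampling, $2d$ evaluations account for all of them.

In this work, we determine how far this saving extends when a known, random set of about $\ell$ triples is added to the pairs. With high probability, $(2+o(1))d$ evaluations determine the Shapley values of every game on this frontier *if and only if* $\ell=o(d^2)$. For $d\le\ell\le d^2$, our algorithm CrossSHAP uses $2d+O(\sqrt{\ell})$ evaluations in expectation, where earlier methods guarantee $2d+O(\ell)$. Our lower bounds apply to all exact algorithms, including adaptive ones.

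We also add random interactions of any fixed order $k\ge3$ to all interactions of lower order. With high probability, $m$ evaluations cannot account for more than $O(m^2)$ of them. For even $k$, an inverse polylogarithmic fraction of them is asymptotically free.

## 1 Introduction

Shapley values attribute the output of a model to its features, and their cost is usually measured in model evaluations. Formally, a game $\nu:2^D\to\mathbb R$ on players $D=\{1,\dots,d\}$ has a unique expansion in the monomials $u_T(S)=\mathbb 1[T\subseteq S]$, and its Shapley values are

$$\phi_i[\nu]=\sum_{T\ni i}\frac{a_T}{|T|}\qquad\text{for}\qquad\nu=\sum_{T\subseteq D}a_Tu_T .$$

PolySHAP (Fumagalli, Witter & Musco, 2026) fits the coefficients $a_T$ on an *interaction frontier* and applies this formula. Its budget must exceed the number of coefficients. However, its authors prove that under paired sampling, a linear fit returns the same Shapley values as a full-rank quadratic fit. The $\binom d2$ pairwise coefficients therefore never have to be determined.

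Further gains must come from triples, and exactness on all triples costs about $d^2/2$ evaluations (Uribarri & Matakos, 2026). For large $d$, PolySHAP uses a *partial frontier* with all pairs and only some triples, and it pays for each triple separately. How many triples can be had as cheaply as the pairs?

We answer this question for randomly selected triples. Let $Q$ be the smallest number of evaluations that determines the Shapley values of every game on the frontier. Up to two evaluations, $Q$ is also the smallest budget at which PolySHAP's output is uniquely defined on arbitrary games. With $\ell$ triples in expectation, we obtain:

| Triples | Earlier upper bound | Our lower bound (w.h.p.) | Our upper bound (expected) |
|---|---|---|---|
| $Cd\ln d\le\ell\le d^2$ | $2d+O(\ell)$ | $2d+\Omega(\ell/d)$ | $2d+O(\sqrt\ell)$ |
| $\ell\ge d^2$ | $O(d^2)$ | $\Omega(\sqrt\ell)$ | $O(\ell/d)$ |

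The bounds meet at $\ell=\Theta(d^2)$, which locates the threshold with no logarithmic loss. Away from the threshold, they leave the order of $Q-2d$ open.

**Contributions.**

- We introduce *CrossSHAP*, which is exact on all pairs and $o(d^2)$ known random triples with $(2+o(1))d$ evaluations (Theorem 4.4).
- We prove that no exact algorithm extends this range, and that a linear budget suffices exactly when $\ell=O(d^2)$ (Theorem 5.1, Corollary 5.2). For worst-case triples, the cost is $\Theta(d+\sqrt{d\ell})$ (Proposition 5.3).
- We prove an $\Omega(\sqrt\ell)$ bound for random partial frontiers of every fixed order $k\ge3$. For even $k$, we locate the threshold up to logarithmic factors (Theorems 6.1 and 6.2).

## 2 Related Work

**Paired Sampling.** Covert & Lee (2021) proposed evaluating each coalition with its complement, and Mayer & Wüthrich (2025) proved exactness on games of order two. Fumagalli, Butler et al. (2026) explain this by the fact that Shapley values depend only on the odd part of a game. Fitting that part on our frontier involves $d+\ell$ coefficients, which gives the earlier bound $2d+O(\ell)$.

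**Exact Computation.** Hu & Wang (2023) compute Shapley values of order-$k$ games from $O(d^{\lceil k/2\rceil})$ evaluations. The closest work to ours is by Uribarri & Matakos (2026), who determine this cost up to a factor $1+O(1/d)$. Their results concern frontiers containing *all* interactions up to a given order. For a proper subset of the triples, their theorem gives only the lower bound $2d$, which is classical in experimental design (Webb, 1968; Margolin, 1969). GraphSHAP-IQ (Muschalik et al., 2025) exploits a sparse frontier, at one evaluation per coefficient.

**Techniques.** Our row and column sums are inspired by subcube batch codes (Ishai et al., 2004) and private information retrieval codes (Fazeli et al., 2015). Grouping variables by graph coloring is standard for sparse Hessians (Coleman & Moré, 1984). Our lower bounds follow the counting approach to the minrank of random graphs (see Golovnev et al., 2018), combined with the Caro–Wei random ordering argument and fingerprints in the style of Kleitman & Winston (1982). We also use Kneser's theorem for codes (Mirandola & Zémor, 2015) and a hypergraph decomposition of Alon (1986).

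## 3 Preliminaries on Frontiers and Designs

**Notation.** We identify a coalition $S$ with the vector $\mathbf z\in\{\pm1\}^d$ that equals $1$ exactly on $S$, and write $\chi_T(\mathbf z)=\prod_{i\in T}z_i$. The Shapley axioms give

$$\phi_i[\chi_T]=2/|T|\ \text{ if } i\in T \text{ and } |T| \text{ is odd},\qquad \phi_i[\chi_T]=0\ \text{ otherwise.}\tag{1}$$

A frontier $\mathcal I$ is a family of sets of size at least two, and $\mathcal I_{\le k}$ contains all such sets of size at most $k$. The *games on* $\mathcal I$ form the space $V(\mathcal I)=\operatorname{span}\{u_T:|T|\le1\text{ or }T\in\mathcal I\}$. Throughout, $k$ is fixed and $d$ is sufficiently large.

**Definition 3.1.** A set $Z$ of coalitions, called a *design*, **identifies** $\mathcal I$ if every $g\in V(\mathcal I)$ that vanishes on $Z$ has $\boldsymbol\phi[g]=0$. Equivalently, there is a linear **decoder** $\mathbf A:\mathbb R^Z\to\mathbb R^d$ with $\mathbf A(g|_Z)=\boldsymbol\phi[g]$ for all $g\in V(\mathcal I)$. The smallest size of such a design is $Q(\mathcal I)$.

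Adaptivity does not lower this cost. Consider a possibly randomized algorithm that is correct with probability one on each game in $V(\mathcal I)$, and run it on the zero game. Any design it queries with positive probability must identify $\mathcal I$, since every game vanishing on that design produces the same run.

The definition also describes PolySHAP on an arbitrary game. If $\emptyset,D\in Z$, the minimizers of its regression on $Z$ differ by exactly those games in $V(\mathcal I)$ that vanish on $Z$. Its Shapley estimate is thus unique if and only if $Z$ identifies $\mathcal I$.

**Theorem 3.2 (Uribarri & Matakos, 2026, Theorems 1 and 3).** *For fixed $t\ge2$,*

$$Q(\mathcal I_{\le t})\ge\max\Big\{\sum_{j\le\lceil t/2\rceil}\binom dj,\ \ 2\sum_{j\le\lfloor t/2\rfloor}\binom{d-1}j\Big\}.$$

*The coalitions of size at most $\lceil t/2\rceil$ or at least $d-\lfloor t/2\rfloor$ identify $\mathcal I_{\le t}$, and their number is within a factor $1+O(1/d)$ of this bound.*

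**Random Partial Frontiers.** Let $\mathcal R$ contain each $k$-set independently with probability $p$. We write

$$\ell=p\binom dk,\qquad Q_k=Q(\mathcal I_{\le k-1}\cup\mathcal R).$$

The algorithm knows $\mathcal R$, and the coefficients of the game are arbitrary. By Theorem 3.2, $Q_3\ge2d$ always.

## 4 Shapley Values without Fitting the Triples

We first derive an identity that yields one Shapley value per pair of evaluations, apart from a few shared evaluations. We then apply it to almost all players.

### 4.1 The Cross Identity

For $\nu\in V(\mathcal I_{\le2}\cup\mathcal R)$, one pair of evaluations gives a value of the odd part

$$f(\mathbf z)=\frac{\nu(\mathbf z)-\nu(-\mathbf z)}2=\sum_{i\in D}c_iz_i+\sum_{T\in\mathcal R}c_T\chi_T(\mathbf z).$$

Let $t_j=\sum_{T\in\mathcal R:\,j\in T}c_T$. By (1), $\phi_j[\nu]=\frac23(3c_j+t_j)$. Write $\mathbf z^F$ for $\mathbf z$ with the signs in $F$ flipped, and define

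$$\delta(\mathbf z,F)=\tfrac12\big(f(\mathbf z)-f(\mathbf z^F)\big).$$

The *link* of player $j$ is the graph with an edge $\{a,b\}$ for each $\{j,a,b\}\in\mathcal R$.

**Definition 4.1.** A set $J\subseteq D$ is a **batch** if no triple in $\mathcal R$ contains two players of $J$, and the links of these players together form a forest. A repeated edge counts as a cycle.

Place the players of a batch in distinct cells of $\mathbb Z_g\times\mathbb Z_g$, where $g=\lceil\sqrt{|J|}\rceil$. Let $\mathrm{row}(j)$ and $\mathrm{col}(j)$ be the sets of players in the row and column of $j$. The *diagonal* $\sigma(j)\in\mathbb Z_g$ is the sum of the two coordinates of $j$.

For each $s\in\mathbb Z_g$, choose a point $\mathbf z_s$ with two properties:

- On $J$, it equals $-1$ exactly at the players on diagonal $s$.
- It satisfies $\chi_T(\mathbf z_s)=1$ for every $T\in\mathcal R$ that meets $J$.

The second property prescribes the product of the two signs on each edge of a forest, so such a point exists.

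**Lemma 4.2 (Cross Identity).** *For every player $j$ in a batch $J$,*

$$\phi_j[\nu]=\tfrac23\Big(\delta\big(\mathbf 1,\mathrm{row}(j)\big)+\delta\big(\mathbf 1,\mathrm{col}(j)\big)-\delta\big(\mathbf z_{\sigma(j)},\mathrm{row}(j)\cup\mathrm{col}(j)\big)\Big).\tag{2}$$

*All these values together use at most $2|J|+6g+2$ evaluations of $\nu$.*

*Proof.* Let $\mathbf z$ be $\mathbf 1$ or one of the $\mathbf z_s$, and let $F\subseteq J$. Each triple meets $F$ at most once, so

$$\delta(\mathbf z,F)=\sum_{i\in F}(c_iz_i+t_i).$$

The only player of $\mathrm{row}(j)\cup\mathrm{col}(j)$ on diagonal $\sigma(j)$ is $j$. Every other player therefore cancels in (2), which leaves $2(c_j+t_j)-(t_j-c_j)=3c_j+t_j$. We evaluate $f$ at $g+1$ base points, $2g$ row and column flips, and $|J|$ cross flips. ∎

The identity is stable. If $\nu$ is only within $\eta$ of a game on the frontier at every coalition, then (2) errs by at most $4\eta$, because each side moves by at most $2\eta$.

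Players outside the batches are handled individually.

**Lemma 4.3.** *If the link of $j$ has a proper coloring with $q$ colors, then $4(q+1)$ evaluations determine $\phi_j[\nu]$.*

*Proof.* We have $\delta(\mathbf 1,\{j\})=c_j+t_j$. Each edge of the link changes sign under exactly two of the color classes $F_1,\dots,F_q\subseteq D\setminus\{j\}$. Hence $\sum_s\delta(\mathbf 1^{F_s},\{j\})=q(c_j+t_j)-4t_j$, and both $c_j$ and $t_j$ follow. ∎

### 4.2 CrossSHAP Algorithm

**Algorithm 1: CrossSHAP**

**Require:** game $\nu$, triples $\mathcal R$, density $p$.

1. Set $M=\lfloor1/(2dp)\rfloor$. If $M=0$, set all players aside and go to step 6.
2. Split $D$, independently of $\mathcal R$, into $\lceil d/M\rceil$ groups of size at most $M$.
3. While the incidence graph between a group and $\mathcal R$ has a cycle, set aside a player on that cycle.
4. Color each remaining group with three colors, so that players sharing a triple get different colors.
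5. While the links of a color class together contain a cycle, set aside a player who contributes an edge to it. Apply (2) to each remaining class.
6. Apply Lemma 4.3 to every player set aside.

Step 4 is possible because the incidence graph is now a forest, whose triples can be colored outward from a root. Step 5 leaves batches, so the output is exact for every $\mathcal R$.

**Theorem 4.4.** *CrossSHAP returns the Shapley values of every game on $\mathcal I_{\le2}\cup\mathcal R$. For $\ell\ge d$, its expected number of evaluations, and hence $\mathbb E[Q_3]$, is at most*

$$2d+O\big(\max\{\sqrt\ell,\ \ell/d\}\big).$$

For example, PolySHAP (log) adds $d\log\binom d3$ triples. If they are selected at random, they cost only $O(\sqrt{d\log d})$ additional evaluations.

**Computational Complexity.** CrossSHAP is non-adaptive and solves no regression problem. It needs only cycle detection and greedy coloring, so it runs in polynomial time.

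## 5 Random Triples Are Free Exactly Below $d^2$

CrossSHAP stops saving evaluations when even a few links together contain many cycles, which happens at $\ell=\Theta(d^2)$. We show that every exact method meets an obstacle at the same point.

**Theorem 5.1.** *There are constants $c,C>0$ such that, for $\ell\ge Cd\ln d$, with probability $1-O(1/d)$,*

$$Q_3\ge2d+c\min\{\sqrt\ell,\ \ell/d\}.$$

Since $Q_3-2d$ is non-negative and monotone in $\mathcal R$, Markov's inequality turns the two theorems into a threshold.

**Corollary 5.2 (Threshold).** *The ratio $Q_3/d$ tends to $2$ in probability if and only if $\ell=o(d^2)$. It is bounded in probability if and only if $\ell=O(d^2)$.*

The proof of Theorem 5.1 shows that any decoder on a small design is wrong on many triples, all of which $\mathcal R$ must avoid. A union bound over all designs then handles $\ell\gg d^2$. For smaller $\ell$ there are too many designs, so we prove that a successful design of size $2d+r$ can be described in $O(rd+d\log d)$ bits. Details are in Appendix A.

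**Worst-Case Selection.** Randomness matters here. For a badly placed set of triples, the linear regime already ends at $\ell=\Theta(d)$.

**Proposition 5.3.** *For $1\le\ell\le\binom d3$, the maximum of $Q(\mathcal I_{\le2}\cup\mathcal R)$ over all sets $\mathcal R$ of at most $\ell$ triples is $\Theta(d+\sqrt{d\ell})$.*

## 6 Higher-Order Partial Frontiers

Paired sampling accounts for quadratically many interactions in its budget. Random partial frontiers never allow more.

**Theorem 6.1.** *For every $k\ge3$ there is $c_k>0$ such that, for all $p$, we have $Q_k\ge c_k\sqrt\ell$ with probability at least $1-e^{-d}$.*

For even $k$, this follows from Theorem 3.2. The odd case is new.

For even $k$, Theorem 3.2 also shows that adding all $k$-sets asymptotically doubles the cost. Almost that many can be added for free.

**Theorem 6.2.** *Let $k\ge4$ be even and $p\le(\ln d)^{-7k}$. With probability $1-o(1)$,*

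$$Q_k=\big(1+O(1/\ln d)\big)\,Q(\mathcal I_{\le k-1}).$$

Thus, for $k=3$ and for every even $k\ge4$, the threshold for free random interactions is the *square* of the budget needed for the lower orders. For even $k$, this holds up to logarithmic factors.

## 7 Conclusion & Future Work

Up to a factor $1+o(1)$, the budget that accounts for all pairs also accounts for $o(d^2)$ random triples, and for no more. Our results are asymptotic and concern exactness. They do not bound the mean squared error on games far from the frontier, and we report no experiments.

Two questions remain open. The first is the order of $Q_3-2d$ away from the threshold, where we expect the upper bound to be closer to the truth. The second is whether the threshold is also the squared budget for odd $k\ge5$.

## A Proofs

### A.1 Two Lemmas on Decoders

Both lemmas are used for Theorems 5.1 and 6.1. A decoder $\mathbf A$ on $Z$ **misses** a set $T$ if $\mathbf A(u_T|_Z)\ne\boldsymbol\phi[u_T]$.

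**Lemma A.1 (Rank Lemma).** *For $k=2h+1\ge3$ there is $\kappa>0$ with the following property. If $d^h\le m\le\kappa d^{h+1}$, then every decoder for $\mathcal I_{\le k-1}$ on at most $m$ coalitions misses at least $\kappa d^{k+1}/m$ sets of size $k$.*

*Proof.* Fix $P\subseteq D$ of size $\lfloor d/2\rfloor$. Consider the $N=\Theta(d^{h+1})$ indices $(i,H)$, where $i\in P$ and $H$ is an $h$-subset of $D\setminus P$. Define

$$[\mathbf M]_{(j,H'),(i,H)}=\sum_{\mathbf z\in Z}[\mathbf A]_{j,\mathbf z}\,u_{H'}(\mathbf z)\cdot u_{H\cup\{i\}}(\mathbf z).$$

This matrix has rank at most $m$. Unless $\mathbf A$ misses $\{i\}\cup H\cup H'$, the entry equals $\mathbb 1[i=j]\,\Gamma_{H',H}$, where

$$\Gamma_{H',H}=\frac1{1+|H\cup H'|}=\int_0^1x^{|H\cup H'|}\,dx=\sum_{K\subseteq H\cap H'}\gamma_{|K|},\qquad\gamma_s=\int_0^1x^{2h-s}(1-x)^s\,dx>0.$$

Each $K$ contributes a matrix of rank one to $\Gamma$, and the sets of size $h$ together contribute $\gamma_h\mathbf I$. Hence $\Gamma-\gamma_h\mathbf I$ has rank $O(d^{h-1})$, and

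$$\mathbf M'=\mathbf M-\mathbf I_P\otimes(\Gamma-\gamma_h\mathbf I)$$

has rank at most $m+O(d^h)=O(m)$.

Group the rows of $\mathbf M'$ into blocks by $H'$. In block $H$, column $(i,H)$ equals $\gamma_h\mathbf e_i$, because $h+1<k$. In any other block $H'$, it vanishes unless $\{i\}\cup H\cup H'$ is a missed $k$-set. Let $b(i,H)$ be the number of these exceptional blocks.

Order the $h$-sets uniformly at random, and keep column $(i,H)$ if $H$ precedes all its exceptional blocks. The first nonzero block of a kept column is then block $H$, where it equals $\gamma_h\mathbf e_i$. The kept columns are therefore linearly independent. By taking expectations and using convexity,

$$O(m)\ge\sum_{(i,H)}\frac1{1+b(i,H)}\ge\frac{N^2}{N+\sum b(i,H)}.$$

For small $\kappa$, this gives $\sum b(i,H)=\Omega(N^2/m)=\Omega(d^{k+1}/m)$. Each missed set is counted at most $3^k$ times. ∎

**Lemma A.2 (Counting Lemma).** *Let $k,\kappa,m$ be as in Lemma A.1, and let $\mathcal Z$ be a fixed family of designs of size at most $m$. The probability that some $Z\in\mathcal Z$ identifies $\mathcal I_{\le k-1}\cup\mathcal R$ is at most*

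$$|\mathcal Z|\cdot d^{km}\cdot\exp(-\kappa\ell d/m).$$

*Proof.* Consider all pairs $(Z,\mathcal F)$, where $\mathcal F$ consists of at most $m$ sets of size $k$ and $Z\in\mathcal Z$ identifies $\mathcal I_{\le k-1}\cup\mathcal F$. There are at most $|\mathcal Z|d^{km}$ such pairs. Fix a decoder $\mathbf A_{Z,\mathcal F}$ for each before drawing $\mathcal R$.

Suppose $Z\in\mathcal Z$ identifies $\mathcal I_{\le k-1}\cup\mathcal R$. Choose $\mathcal F\subseteq\mathcal R$ indexing a basis of $\operatorname{span}\{u_T|_Z:T\in\mathcal R\}$, so that $|\mathcal F|\le m$. For $T\in\mathcal R$, the game $u_T$ agrees on $Z$ with some $g\in\operatorname{span}\{u_F:F\in\mathcal F\}$. Hence

$$\boldsymbol\phi[u_T]=\boldsymbol\phi[g]=\mathbf A_{Z,\mathcal F}(u_T|_Z).$$

Thus $\mathcal R$ avoids every set missed by $\mathbf A_{Z,\mathcal F}$. For a fixed pair, Lemma A.1 bounds the probability of this by $\exp(-p\kappa d^{k+1}/m)$. Since $pd^k\ge\ell$, a union bound completes the proof. ∎

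### A.2 The Budget of CrossSHAP

*Proof of Theorem 4.4.* Exactness follows from Lemmas 4.2 and 4.3. We count evaluations in two cases.

**Case $M\ge1$.** Here $M\ge1/(4dp)$, and $\ell\ge d$ implies $M\le d$. There are $O(d/M)$ batches, each of size at most $M$. By Lemma 4.2, together they cost at most

$$2d+O(d/\sqrt M)=2d+O(\sqrt{pd^3})=2d+O(\sqrt\ell).$$

To bound the cost of the players set aside, fix a group $B$. We count two kinds of sequences of $t\ge2$ distinct triples $T_1,\dots,T_t\in\mathcal R$, with indices modulo $t$:

1. $T_s\supseteq\{j_s,j_{s+1}\}$ for distinct players $j_1,\dots,j_t\in B$.
2. $T_s=\{a_s,a_{s+1},j_s\}$ for distinct $a_1,\dots,a_t\in D$ and players $j_1,\dots,j_t\in B$.

For each kind, the expected number of length $t$ is at most $(Mdp)^t\le2^{-t}$. Let $n_j$ count the sequences of either kind with $j_1=j$. Then $\mathbb E\sum_{j\in B}n_j\le1$.

A player $j$ set aside in step 3 starts a sequence of the first kind. A player set aside in step 5 starts one of the second kind. Its triples are distinct because each triple meets a color class at most once. In both cases $n_j\ge1$.

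The link of $j$ has at most $n_j$ cycles. Repeatedly remove a vertex from a cycle and give it its own color, then color the remaining forest with two colors. This uses at most $n_j+2$ colors, so $j$ costs at most $4(n_j+3)\le16n_j$ evaluations. The expected total over all groups is $O(d/M)=O(\sqrt\ell)$.

**Case $M=0$.** Here $dp>1/2$, and each link is a random graph with edge probability $p$. Greedy coloring in degeneracy order uses more than $q$ colors only if, for some $s$, there are $s$ vertices spanning at least $sq/2$ edges. For $q\ge\max\{4,e^2dp\}$, this has probability at most

$$\sum_{s=1}^d\Big(\frac{ed}s\Big)^s\Big(\frac{esp}q\Big)^{sq/2}\le\sum_{s=1}^d\Big(\frac s{ed}\Big)^{s(q/2-1)}\le2e^{1-q/2}.$$

The expected number of colors is therefore $O(dp)$, and the expected total cost is $O(d^2p)=O(\ell/d)$. ∎

### A.3 The Square-Root Lower Bound

*Proof of Theorem 6.1.* Let $h=\lfloor k/2\rfloor$. Theorem 3.2 gives $Q_k\ge\binom dh$, which settles every case with $\ell=O(d^{2h})$. This includes all even $k$.

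For odd $k$, put $m=\lfloor\sqrt{\kappa\ell/2}\rfloor$. By the previous paragraph we may assume $m\ge d^h$. Also $m=O(d^{h+1/2})$, so $m\le\kappa d^{h+1}$. Apply Lemma A.2 to all nonempty designs of size at most $m$, of which there are at most $2^{dm}$. For large $d$,

$$\Pr[Q_k\le m]\le2^{dm}d^{km}e^{-2md}\le e^{-md}.\qquad∎$$

### A.4 The Lower Bound near $2d$

We use the following case of Kneser's theorem for codes (Mirandola & Zémor, 2015). Products of vectors are entrywise.

> Let $U\subseteq\mathbb R^Z$ be a subspace containing a vector with no zero entry. Let $U^2=\operatorname{span}\{\mathbf x\mathbf y:\mathbf x,\mathbf y\in U\}$ and $\operatorname{St}(U^2)=\{\mathbf x\in\mathbb R^Z:\mathbf xU^2\subseteq U^2\}$. Then $\dim U^2\ge2\dim U-\dim\operatorname{St}(U^2)$.

For a triple $T$, define

$$w_T=\chi_T-\tfrac13\sum_{i\in T}\chi_{\{i\}}.$$

This game is odd, and its Shapley values vanish by (1). It takes the values $0,\frac43,-\frac43,0$ when $|S\cap T|=0,1,2,3$. In particular, $w_T(S)$ determines $|S\cap T|$ modulo $3$.

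**Lemma A.3.** *Let $Z$ be a smallest design identifying $\mathcal I_{\le2}\cup\mathcal R$. If $|Z|\le2d+r$, then the vectors $w_T|_Z$ with $T\in\mathcal R$ span a space of dimension at most $5r$.*

*Proof.* Let $W$ be the kernel of a decoder on $Z$. The decoder maps $\chi_{\{i\}}|_Z$ to $2\mathbf e_i$. Hence $\dim W\le d+r$, and $U=\operatorname{span}\{\chi_{\{i\}}|_Z:i\in D\}$ has dimension $d$. The space $W$ contains no standard basis vector, since the corresponding coalition could otherwise be dropped from $Z$.

By (1), $\mathbf 1\in U^2\subseteq W$. Kneser's theorem thus gives $\dim\operatorname{St}(U^2)\ge d-r$. The stabilizer is a subalgebra of $\mathbb R^Z$ containing $\mathbf 1$, so it is spanned by the indicators of a partition of $Z$ into at least $d-r$ parts.

These indicators lie in $U^2\subseteq W$, so no part is a singleton. At most $(2d+r)-2(d-r)=3r$ parts have more than two points. Hence at least $d-4r$ parts have exactly two.

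Each such part has the form $\{\mathbf z,-\mathbf z\}$. Otherwise some $\chi_{\{a,b\}}$ would separate its two points. Both the indicator of the part and its product with $\chi_{\{a,b\}}$ lie in $U^2$, so $W$ would contain a standard basis vector.

For $T\in\mathcal R$, the vector $w_T|_Z$ lies in $W$. Since $w_T$ is odd, this vector is orthogonal to the indicators of all two-point parts, which also lie in $W$. The span therefore has dimension at most $(d+r)-(d-4r)=5r$. ∎

Call a family of triples **rigid** if the equations $\sum_{i\in T}x_i=0$, for $T$ in the family, have only constant solutions in $\mathbb F_3^d$.

**Lemma A.4.** *If $\ell\ge Cd\ln d$ for a large constant $C$, then $\mathcal R$ is rigid with probability $1-O(1/d)$.*

*Proof.* Suppose $\mathbf x$ differs from its most frequent value in $s\ge1$ coordinates. There are at most $3(2d)^s$ such vectors. Since $d-s\ge s/2$, we can choose at least $s/2$ disjoint pairs $\{a,b\}$ with $x_a\ne x_b$.

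For any two further players $i,j$, one of $\{a,i,j\}$ and $\{b,i,j\}$ violates its equation. Each triple arises at most three times, so at least $\frac s6\binom{d-2}2$ triples are violated. The probability that $\mathcal R$ avoids them all is at most $e^{-s\ell/(6d)}$. Summing over $\mathbf x$ proves the claim. ∎

*Proof of Theorem 5.1.* If $\sqrt\ell\ge4d/c_3$, then Theorem 6.1 gives $Q_3\ge2d+\frac{c_3}2\sqrt\ell$ with the required probability. We may therefore assume $\ell=O(d^2)$. Put $r=\lfloor c\ell/d\rfloor$, with $c$ small enough that $r\le d$.

Let $\mathcal Z$ contain each design $Z$ of size at most $3d$ with the following property: for some rigid family $\mathcal R_0$ of $d-1$ triples, the matrix $(w_T(\mathbf z))_{\mathbf z\in Z,\,T\in\mathcal R_0}$ has rank at most $5r$. The family $\mathcal Z$ does not depend on $\mathcal R$. We count its members in three steps.

- There are at most $3d\cdot d^{3d}$ choices for $|Z|$ and $\mathcal R_0$.
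- A matrix is determined by the position of a largest nonsingular submatrix and the entries in the rows and columns through it. Each entry has three possible values, so there are at most $2^{4d}3^{20rd}$ matrices.
- By rigidity, each row determines the indicator vector of its coalition up to a constant in $\mathbb F_3$. This leaves at most $3^{3d}$ choices.

Hence $\ln|\mathcal Z|=O(rd+d\ln d)$.

Now suppose that $\mathcal R$ is rigid and $Q_3\le2d+r$. A basis of its equations is a rigid subfamily of $d-1$ triples. By Lemma A.3, a smallest identifying design then belongs to $\mathcal Z$. Lemma A.2 with $m=3d$ bounds the probability of this event by

$$\exp\big(O(rd+d\ln d)-\kappa\ell/3\big).$$

Since $rd\le c\ell$ and $d\ln d\le\ell/C$, this is $e^{-\Omega(\ell)}$ for small $c$ and large $C$. Together with Lemma A.4, we obtain $Q_3\ge2d+c\ell/d$ with probability $1-O(1/d)$. ∎

### A.5 Worst-Case Triples

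*Proof of Proposition 5.3.* A link with $e_j$ edges can be properly colored with at most $1+\sqrt{2e_j}$ colors, and $\sum_je_j\le3\ell$. Lemma 4.3 and the Cauchy–Schwarz inequality give $Q\le8d+4\sqrt{6d\ell}$.

For the lower bound, we may assume $\ell\ge d$, since $Q\ge2d$ always. Take disjoint sets $P$ and $K$ of sizes $\lfloor d/2\rfloor$ and $\lfloor\sqrt{\ell/d}\rfloor$. Let $\mathcal R$ consist of all triples with one player in $P$ and two in $K$, so that $|\mathcal R|\le\ell$.

For any decoder, form the matrix $\mathbf M$ of Lemma A.1 with $h=1$, restricted to $H,H'\subseteq K$. None of the sets involved is missed, so

$$\mathbf M=\mathbf I_P\otimes\big(\tfrac16\mathbf I+\tfrac13\mathbf 1\mathbf 1^\top\big).$$

This matrix is nonsingular, and hence $Q\ge|P||K|=\Omega(\sqrt{d\ell})$. ∎

### A.6 Even Orders

*Proof of Theorem 6.2.* Write $k=2h$ and $L=\lceil\ln d\rceil$. Since $Q_k\ge Q(\mathcal I_{\le k-1})=\Theta(d^h)$, it suffices to add $O(d^h/L)$ coalitions to the design of Theorem 3.2 for order $k-1$.

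**Reduction to sums.** That design is invariant under permutations of the players, so we may average its decoder over them. The averaged decoder's error on $u_T$ in coordinate $i$, for $|T|=k$, depends only on whether $i\in T$. Its error on $\nu$ is therefore a known linear function of the sums

$$\tau_i=\sum_{T\in\mathcal R:\,i\in T}a_T.$$

We compute each $\tau_i$ with $O(d^{h-1}/L)$ evaluations.

**Boxes.** For disjoint sets $B_1,\dots,B_n$, their *box* is the family of $n$-sets with one element in each $B_s$. When $n=k$, the sum of $a_T$ over the box is

$$\sum_{K\subseteq[k]}(-1)^{k-|K|}\,\nu\Big(\bigcup_{s\in K}B_s\Big),$$

because $\nu$ has order at most $k$. This costs $2^k$ evaluations. Taking $\{i\}$ as one side, it suffices to cover every member of

$$\mathcal R_i=\{T\setminus\{i\}:i\in T\in\mathcal R\}$$

exactly once by $O(d^{h-1}/L)$ boxes in $D\setminus\{i\}$. Sets outside $\mathcal R_i$ may be covered arbitrarily.

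Following Alon (1986), the $n$-subsets of an ordered set of size $v$ can be partitioned into at most $v^{\lfloor n/2\rfloor}$ boxes. To do so, fix the elements in even positions and let the others range over the gaps.

Split $D\setminus\{i\}$, independently of $\mathcal R$, into $b=O(d/u)$ blocks of size at most $u=L^6$. The *core* of a $(k-1)$-set consists of those elements that share a block with another of its elements.

**Cores of size $s\le k-3$.** There are $O(b^{\lfloor s/2\rfloor})$ choices for the blocks meeting the core and the number of elements in each. Given this choice, the decomposition above, applied inside each block, partitions the possible cores into at most $u^{\lfloor s/2\rfloor}$ boxes. Applied to the ordered set of remaining blocks, it partitions the choices of the other elements into at most $b^{\lfloor(k-1-s)/2\rfloor}$ boxes.

Taking products partitions all sets with such cores into

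$$O(b^{h-1}u^{h-2})=O(d^{h-1}/u)$$

boxes.

**Cores of size at least $k-2$.** Group these members of $\mathcal R_i$ by the union $U$ of the blocks that meet their core. This union consists of at most $h-1$ blocks, so there are $O(b^{h-1})$ choices of $U$.

For any player $a$, the expected number of sets of $\mathcal R$ inside $U\cup\{i,a\}$ is at most $p(hu)^k\le1$. There are more than $L$ such sets with probability at most $1/L!=d^{-\omega(1)}$. With probability $1-o(1)$, there are thus at most $L$ for all $i$, $U$ and $a$ simultaneously.

Fix $U$. Each member whose core has size $k-1$ gets its own box, which takes at most $L$ boxes. Every other member consists of its core and one player $a\notin U$.

For each $a$, these cores together contain at most $kL$ players. A random coloring of $U$ with $(kL)^2$ colors is injective on them with probability at least $1/2$. Hence there are $O(L)$ colorings such that each $a$ can be assigned one that is injective on its cores.

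Fix one coloring, and let $A$ be the set of players assigned to it. Split $U$ into cells by block and color. For each choice of $k-2$ distinct cells, with at least two in every block of $U$, take the box whose sides are these cells and $A$.

These $O(L^{2(k-2)})$ boxes contain only sets with core size $k-2$, block union $U$, and outside player in $A$. They cover each such member of $\mathcal R_i$ exactly once. Over all $U$ and all colorings, the number of boxes is

$$O\big(b^{h-1}L^{4(h-1)+1}\big)=O\big(d^{h-1}L^{1-2(h-1)}\big)=O(d^{h-1}/L),$$

since $h\ge2$. ∎
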